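# The Price of Editing a Membership Tester: From Filter Patches to Unstable Hallucinations

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership tester for $n$ keys in a large universe needs about $nR$ bits, where $R$ is the least KL divergence between key and non-key scores that the error constraints allow. We ask how cheaply a tester near this frontier can be kept up to date when an editor, who knows all the data, replaces keys one at a time.

Fix error constraints that satisfy a mild regularity condition, which covers filters and log-loss in their non-trivial regimes. Allow expected length $nR+r$, where $\log^2 n\le r\le cn$ for a small constant $c$ and the universe has at least $n^2/r$ elements. We prove that the optimal expected patch size is $\Theta(n/r)$ bits per edit, and that the optimal fraction of scores changed per edit is $\Theta(1/r)$.

The lower bound rests on an all-or-nothing law. After $k$ random edits with $r\ll k\ll n$, the old and new states share only $o(n)$ bits. Under log-loss, a random non-fact is then hallucinated almost independently of the old model and its data. The upper bound is a computationally inefficient layered tester that gives every key and non-key exactly its optimal score distribution after every edit.

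## 1 Introduction

A membership tester compresses a key set $S\subseteq U$ and assigns each query a confidence score in $[0,1]$. Bloom-type filters are testers. So, in an idealized sense, is a large language model (LLM) that judges unstructured facts. Guo and Li [1] determined the optimal space for general error metrics. For $n$ sparse keys it is about $nR$ bits, where $R$ is the minimum of $\mathrm{KL}(\mu_1\|\mu_0)$ over feasible score distributions $\mu_1$ on keys and $\mu_0$ on non-keys. Under log-loss, the optimum gives fact-level confidence to a fixed fraction $q^*$ of the non-facts.

**Editing a tester.** Their testers are built once, but key sets change. Servers send differences to clients that hold a filter [10, 17], and models are patched when facts are corrected. The party making the change often still has all the data, so lower bounds for dynamic filters do not apply to it. Two costs remain. The *patch size* is the number of bits sent. The *churn*, a term we borrow from [16], is the fraction of queries whose answer changes. For an exactly stored set both are negligible, since it suffices to announce the edit.

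*Can the frontier $nR$ be attained by testers that are cheap to edit? If not, how close can such testers come?*

### 1.1 Our contributions

We answer both questions up to constant factors. An *edit* replaces one key with a non-key. A tester has *redundancy* $r$ if its expected length is at most $nR+r$ at all times. Throughout, the error constraints are fixed and regular (Definition 2.1), and $u=|U|$.

#### 1.1.1 A tight trade-off between space and editability

**Theorem 1.1** (informal, see Theorem 3.1). *There is $c>0$ such that the following holds for $\log^2n\le r\le cn$ and $u\ge n^2/r$. Among testers with redundancy $r$, the least expected patch size per edit is $\Theta(n/r)$ and the least churn per edit is $\Theta(1/r)$. One tester attains both.*

Thus $\eta$ spare bits per key correspond to patches of $\Theta(1/\eta)$ bits. The lower bound allows an editor with unlimited memory and time, and gives the edited keys to the receiver for free.

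The upper bound never postpones an edit. An inserted key has the optimal key distribution at once, and a deleted key has the optimal non-key distribution at once. The obvious ways to ensure this are to split the keys into small blocks or to keep a side table of recent edits. Both spend an extra factor $\log(n/r)$ on bookkeeping, which our construction removes. Its guarantees hold in expectation, for edit sequences fixed independently of the random seed. We do not bound its running time or worst-case length.

#### 1.1.2 Hallucinations are redrawn

**Theorem 1.2** (informal, see Theorems 3.2 and 4.1). *Let $S'$ arise from a random key set $S$ by $k$ random replacements. Take testers for $S$ and $S'$ with redundancy $r$, coupled in any way. Suppose $u\ge n^2/r$, $r=o(k)$ and $k=o(n)$.*

1. *A patch from the first state to the second needs $(1-o(1))nR$ bits in expectation.*
2. *Under log-loss, each state hallucinates on a $q^*+o(1)$ fraction of $U$, but both hallucinate on only a $(q^*)^2+o(1)$ fraction.*

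So replacing a vanishing fraction of the keys makes the old state almost useless for describing the new one. Warm starts and shared seeds do not help. Optimal compression fixes how often a model hallucinates [1], and it also prevents the hallucinations from staying in place. Corollary 4.2 adds that an editor without memory of its own must re-read $\Omega(n/r)$ keys per edit.

#### 1.1.3 Filters

For two-sided filters in the same regime, the false negatives are redrawn as well (Theorem 5.1). For one-sided filters with false positive rate $\varepsilon=2^{-v}$, we obtain bounds that are uniform in $\varepsilon$. If $\log^2 n\le r\le cn$ and $u\ge n^2/(\varepsilon r)$, the optimal patch size lies between $\Omega(n/r)$ and $O((n/r)\log(n/r))$, with absolute constants (Theorem 5.2).

### 1.2 Related works

**Dynamic filters.** The static bound $n\log(1/\varepsilon)$ is due to Carter et al. [3]. Lovett and Porat [14] and Kuszmaul and Walzer [9] proved that updates cost $\Omega(n)$ further bits. Kuszmaul, Liang and Zhou [8] found the exact premium $n\log e$ as $\varepsilon\to0$.

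The closest work is by Chen, Shen and Yu [4], who prove a linear premium for every fixed $\varepsilon$ when $u/n\to\infty$. We use the same random-replacement experiment. We also use an idea from this line of work: new keys leak information if they must lie in a small, newly accepted region.

These results forbid false negatives and allow no patch. We allow every regular loss and patches of any size, and we determine how the premium decays with patch size. We do not improve their constants at patch size zero.

**Source coding.** Varshney, Kusuma and Goyal [19] study the cost of editing compressed data. Mazumdar, Chandar and Wornell [15] ask how many bits of a near-optimal lossy codeword must change when the source changes. Our two costs do not depend on how the state is written, and our encoders may depend on history. Theorem 1.2 is similar in spirit to the fragility of common information [7, 20].

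Our construction combines geometric rebuilding [2], successive refinement [6] and channel simulation [11, 12]. A lossless chain rule for static one-sided filters appears in [13].

## 2 Preliminaries and Technical Overview

We write $\log$ for $\log_2$ and $p=n/u$, and assume $n\ge2$. Constants may depend on the error constraints unless they are called absolute.

### 2.1 Editable testers and error constraints

**Definition 2.1** (Error constraints). Let $d^K,d^N:[0,1]\to[0,\infty]$ be lower semi-continuous, and let $\varepsilon_K,\varepsilon_N\ge0$. A key distribution $\mu_1$ is *feasible* if $\mathbb E_{\mu_1}d^K\le\varepsilon_K$. A non-key distribution $\mu_0$ is feasible if $\mathbb E_{\mu_0}d^N\le\varepsilon_N$. Let $R=R(\varepsilon_K,\varepsilon_N)$ be the infimum of $\mathrm{KL}(\mu_1\|\mu_0)$ over feasible pairs.

The constraints are **regular** if $0<R<\infty$, and either $\varepsilon_K=0$ or $R(\varepsilon',\varepsilon_N)<\infty$ for some $\varepsilon'<\varepsilon_K$.

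The infimum is attained, by weak compactness and lower semi-continuity. The formulas for $R$ in [1, Theorems 4.1 and 5.1] show that the following constraints are regular.

- *Filters:* $d^K(z)=1-z$ and $d^N(z)=z$, with $\varepsilon_N>0$ and $\varepsilon_K+\varepsilon_N<1$.
- *Log-loss:* $d^K(z)=-\ln z$ and $d^N(z)=-\ln(1-z)$, with $\varepsilon_K,\varepsilon_N>0$ and $e^{-\varepsilon_K}+e^{-\varepsilon_N}>1$.

A random score function $Z:U\to[0,1]$ is *accurate* for a possibly random set $S$ if the distributions of $Z(x)$ at a uniform key and at a uniform non-key are both feasible.

**Definition 2.2** (Editable tester). All parties share a free random seed $\omega$. The state $M_t$ is a word from a prefix-free set, and the scores are functions of $(\omega,M_t)$. The state $M_0$ is built from a set $S_0$ of $n$ keys.

At each edit, an editor who knows the whole history sends a *patch* from a prefix-free set. The next state is a function of $\omega$, the current state, the deleted and inserted elements, and the patch.

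The tester has **redundancy** $r$, **patch size** $b$ and **churn** $\kappa$ if the following hold for every fixed $S_0$, edit sequence and time $t$.

1. The scores are accurate for the current set, and $\mathbb E|M_t|\le nR+r$.
2. The $t$-th patch has expected length at most $b$.
3. The expected fraction of $U$ whose score changes at the $t$-th edit is at most $\kappa$.

Ordinary dynamic testers have $b=0$. A state of at most $L$ bits can be padded to a fixed length $L+1$, so our lower bounds also cover worst-case space.

The lower bound uses the error constraints only through the following dual certificate, proved in Appendix A.1. It plays the role of the optimal likelihood ratio.

**Lemma 2.3.** *For regular constraints, there are $\Lambda\in(1,\infty)$ and $\ell:[0,1]\to[0,\Lambda]$ such that all feasible $\mu_1,\mu_0$ satisfy*
$$\mathbb E_{\mu_1}\log\ell\ge R,\qquad \mathbb E_{\mu_0}\ell\le1 .$$

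### 2.2 Overview of the proofs

**Step 1: new scores are unpredictable.** Any ability to predict the new scores from the old data gives a shorter description of the inserted keys. The total saving cannot exceed $O(r)$ bits. When $k\gg r$, almost no prediction is therefore possible.

**Step 2: unedited keys are described twice.** The two states now give nearly uncorrelated evidence about each common key. Together they carry almost $2nR$ bits about these keys, so they can have almost nothing in common.

**Step 3: layers that lose no space.** For the upper bound, layer $j$ overwrites a $4^{-j}$ fraction of the scores. We choose the layers so that their information costs add up to exactly $R$ per key. Layer $j$ is rebuilt $2^j$ times as often as layer $0$, and it pays $O(j)$ bits for each edit that layer $j-1$ has not yet seen. The resulting series for space, patch size and churn converge.

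## 3 A Trade-off Between Space and Editability

**Theorem 3.1.** *Fix regular error constraints. There is $c>0$ such that:*

1. *If $1\le r\le cn$ and $u\ge n^2/r$, every editable tester with redundancy $r$ has $b\ge cn/r$ and $\kappa\ge c/r$.*
2. *If $\log^2n\le r\le cn$ and $u>n$, some editable tester with redundancy $r$ has*
$$b=O\big((R+1)^2n/r\big),\qquad \kappa=O\big((R+1)/r\big),$$
*with absolute implied constants. At all times, each key has score distribution $\mu_1$ and each non-key has score distribution $\mu_0$, for a fixed optimal pair $(\mu_1,\mu_0)$.*

Taking $r=cn$ shows that, for every regular loss, ordinary dynamic testers need more than $(R+c)n$ bits once $n$ and $u/n$ are at least $1/c$.

Section 3.1 compares two snapshots of a tester. Section 3.2 builds the layered tester, and Section 3.3 proves the theorem.

### 3.1 Two snapshots of a tester

Let $u\ge4n$ and $1\le k\le n$. Independently of $\omega$, draw a uniform tuple of $n+k$ distinct elements. Split it into $n-k$ *common* keys $C$, $k$ *deleted* keys $D$, and $k$ *fresh* keys $F$.

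A **pair of snapshots with redundancy $r\ge0$** consists of discrete random variables $M,M'$ with
$$H(M\mid\omega),\ H(M'\mid\omega)\le nR+r .$$
Together with $\omega$, they determine score functions $Z$ and $Z'$ that are accurate for $S=C\cup D$ and $S'=C\cup F$, respectively. Both may depend arbitrarily on $(\omega,C,D,F)$, so the definition is symmetric in the two snapshots.

From now on, all entropies are conditioned on $\omega$. Let $X$ be an independent uniform element of $U$. For any certificate $\ell$ as in Lemma 2.3, put
$$f(x)=\frac{\ell(Z(x))}{1+p\Lambda},\qquad f'(x)=\frac{\ell(Z'(x))}{1+p\Lambda},\qquad g(x)=\mathbb E[f'(x)\mid\omega,M,C,D].$$
Thus $g$ predicts the new evidence from the old state and the old data. All three functions take values in $[0,\Lambda]$ and have mean at most $1$ at $X$.

**Theorem 3.2.** *Put $\bar r=r+6\Lambda n^2/u$ and $\Gamma=\big(1+\sqrt{3\Lambda\bar r/k}\big)^2$. Every pair of snapshots with redundancy $r$ satisfies*

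- **(a)** $\mathbb E\big(\sqrt{g(X)}-1\big)^2\le3\bar r/k$,
- **(b)** $H(M'\mid M,D,F)\ge nR-k\log\Lambda-(n-k)\log\Gamma-2\bar r$,
- **(c)** $\mathbb P[Z(X)\ne Z'(X)]\ge\big(2^{R-2\bar r/n}-\Gamma\big)/\Lambda^2$.

*In particular, if $\bar r=o(k)$ and $k=o(n)$, then $H(M'\mid M,D,F)=(1-o(1))nR$ and $I(M;M')=o(n)$.*

For a random tuple $B$ and a random function $\varphi\ge0$, write $\sigma_B(\varphi)=\mathbb E\sum_{x\in B}\log\varphi(x)$. We use one coding inequality repeatedly.

**Lemma 3.3.** *Let $B$ be a random tuple of $s$ elements. If $\varphi$ is determined by $(\omega,W)$ and $\sigma_B(\varphi)$ is finite, then*
$$H(B\mid W)\le s\log u-\sigma_B(\varphi)+s\log\mathbb E\varphi(X).$$

*Proof.* Let $\bar\varphi$ be the average of $\varphi$ over $U$. The entropy is at most the cross-entropy against the product distribution with marginals $\varphi(x)/(u\bar\varphi)$. This equals $s\log u-\sigma_B(\varphi)+s\,\mathbb E\log\bar\varphi$. Apply Jensen's inequality. $\square$

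*Proof of Theorem 3.2.* Since $-\log(1-x)\le2x$ on $[0,1/2]$, we have
$$\tau:=(n+k)\log u-H(C,D,F)\le4n^2/u .$$
Set $A=\sigma_S(f)$ and $A'=\sigma_{S'}(f')$. By Lemma 2.3, both are at least $nR-n\log(1+p\Lambda)\ge nR-2\Lambda n^2/u$. Hence
$$A,A'\ge nR-\bar r,\qquad H(M)+\tau\le A+\bar r,\qquad H(M')+\tau\le A'+\bar r. \tag{1}$$
In particular,
$$H(C,D,F\mid M)\ge(n+k)\log u-A-\bar r. \tag{2}$$

All the $\sigma$-terms below are finite. For $f$ and $f'$, this follows from (1) and boundedness. For $g$, note that almost surely $g(x)=0$ implies $f'(x)=0$. With $0/0=0$, we have $\mathbb E[f'(x)/g(x)]\le1$ for each $x$. Summing over $x$ and applying Jensen's inequality gives $\sigma_F(f'/g)\le k\log u$, so $\sigma_F(g)$ is finite too.

**Part (a).** Lemma 3.3 gives $H(C,D\mid M)\le n\log u-A$. Subtracting this from (2),
$$H(F\mid M,C,D)\ge k\log u-\bar r. \tag{3}$$
Compare (3) with Lemma 3.3 for $B=F$ and $\varphi=\sqrt g$. This yields
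$$\sigma_F(g)\le2\bar r+2k\log\mathbb E\sqrt{g(X)}. \tag{4}$$

We next bound $\sigma_F(g)$ from below. Lemma 3.3 with $\varphi=f'$ gives $I(M';C)\ge\sigma_C(f')-\tau$. The lemma with $\varphi=f'/g$, together with (3), gives
$$I(M';F\mid M,C,D)\ge\sigma_F(f')-\sigma_F(g)-\bar r .$$
The left side is at most $H(M'\mid C)$. Therefore
$$H(M')=I(M';C)+H(M'\mid C)\ge A'-\tau-\sigma_F(g)-\bar r .$$
By (1), $\sigma_F(g)\ge-2\bar r$. Now (4) gives $\mathbb E\sqrt{g(X)}\ge2^{-2\bar r/k}$. As $\mathbb Eg(X)\le1$,
$$\mathbb E\big(\sqrt{g(X)}-1\big)^2\le2\big(1-2^{-2\bar r/k}\big)\le3\bar r/k .$$

**Part (b).** The function $f$ is determined by $(\omega,M)$. By part (a) and the triangle inequality in $L^2$,
$$\mathbb E[f(X)f'(X)]=\mathbb E[f(X)g(X)]\le\Big(\|\sqrt f\|_2+\big\|\sqrt f(\sqrt g-1)\big\|_2\Big)^2\le\Gamma. \tag{5}$$
Lemma 3.3 with $\varphi=ff'$ now gives
$$H(C\mid M,M')\le(n-k)\log u-\sigma_C(f)-\sigma_C(f')+(n-k)\log\Gamma. \tag{6}$$
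The lemma also gives $H(D,F\mid M)\le2k\log u-\sigma_D(f)$. Subtracting this from (2),
$$H(C\mid M,D,F)\ge(n-k)\log u-\sigma_C(f)-\bar r. \tag{7}$$
Combining (6) and (7),
$$H(M'\mid M,D,F)\ge I(M';C\mid M,D,F)\ge\sigma_C(f')-\bar r-(n-k)\log\Gamma .$$
Finally, $\sigma_C(f')\ge A'-k\log\Lambda\ge nR-\bar r-k\log\Lambda$.

**Part (c).** By (2) and Lemma 3.3 with $\varphi=f^2$,
$$n\log u-A-\bar r\le H(C,D\mid M)\le n\log u-2A+n\log\mathbb Ef(X)^2 .$$
Thus $\mathbb Ef(X)^2\ge2^{R-2\bar r/n}$. Subtract (5) and use $f\cdot(f-f')\le\Lambda^2\,\mathbb 1\{Z\ne Z'\}$. $\square$

### 3.2 A layered tester

We use the following form of the Poisson functional representation [11, 12]. Appendix A.2 recalls its proof.

**Lemma 3.4.** *For each probability measure $Q$ on a standard Borel space, there is a prefix-free code with a shared random seed that has the following property. Given any $P\ll Q$, the encoder can choose a word that decodes to an exact sample from $P$. The decoder need not know $P$. The expected length is at most $\Delta+2\log(\Delta+2)+2$, where $\Delta=\mathrm{KL}(P\|Q)$.*

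By concavity, the bound also holds when $P$ is random and independent of the seed, with $\Delta=\mathbb E\,\mathrm{KL}(P\|Q)$.

We describe one *bucket*, that is, a fixed subset of $U$. It receives a fixed sequence of *toggles*, each of which inserts or deletes one element. Time counts the toggles in this bucket. Fix an optimal pair $(\mu_1,\mu_0)$ and a parameter $T=2^J$ with $J\ge1$.

**Distributions.** For $0\le j\le J$, define
$$\theta_j=4^{-j},\qquad s_j=1-\prod_{i=j+1}^J(1-\theta_i),\qquad \pi_j=(1-s_j)\mu_1+s_j\mu_0 .$$
Then $s_j\le4^{-j}/3$ and $\pi_J=\mu_1$. Write $R_j=\mathrm{KL}(\pi_j\|\mu_0)$, so that $R_j\le R_J=R$. The densities $h_j=(1-s_j)\frac{d\mu_1}{d\mu_0}+s_j$ of $\pi_j$ with respect to $\mu_0$ satisfy
$$h_{j-1}=(1-\theta_j)h_j+\theta_j\qquad(j\ge1). \tag{8}$$

**Query.** Layer $j$ is a table $V_j$ that gives each element of the bucket either a score or the blank symbol $\bot$. Layer $0$ has no blanks. Let $W_j(x)$ be the last non-blank entry among $V_0(x),\dots,V_j(x)$. The score of $x$ is $W_J(x)$.

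Each table is stored as a codeword from Lemma 3.4. Under its reference measure, the entries are independent with distribution
$$\nu_j=(1-\theta_j)\delta_\bot+\theta_j\mu_0 .$$
Different layers use independent seeds.

**Schedule.** All layers are built at time $0$. The editor picks a uniform phase $\phi\in\{0,\dots,T-1\}$. Put $T_j=T/2^j$. After toggle $t$, the editor rebuilds every layer $j$ for which $T_j$ divides $t+\phi$, in increasing order of $j$. The patch gives the number of rebuilt layers in unary, followed by their codewords.

Let $t_j$ be the latest build time of layer $j$. At time $t$,
$$t-T<t_0\le t_1\le\dots\le t_J=t,\qquad t_j-t_{j-1}\le T_j. \tag{9}$$
For the last inequality, suppose $t_j>t_{j-1}$. Then $t_j+\phi$ is an odd multiple of $T_j$, so $t_{j-1}\ge\max(0,t_j-T_j)$.

**Building a layer.** In layer $0$, keys receive independent samples from $\pi_0$ and non-keys from $\mu_0$. For $j\ge1$, the entries are independent given the lower layers, with the following distributions.

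1. If $x$ is a non-key at both $t_{j-1}$ and $t_j$, then $V_j(x)\sim\nu_j$.
2. If $x$ is a key at both times, let $w=W_{j-1}(x)$. With probability $\theta_j/h_{j-1}(w)$, draw $V_j(x)\sim\pi_j$. Otherwise leave it blank. This probability is at most $1$ by (8).
3. If the status of $x$ differs at the two times, the entry is never blank. Draw it from $\pi_j$ if $x$ is a key at $t_j$, and from $\mu_0$ otherwise.

No layer depends on the seed of a higher layer. Hence Lemma 3.4 applies to every build, even though each layer reuses its seed.

**Lemma 3.5.** *Consider any time at which the bucket holds $N$ keys.*

1. *Every key has score distribution $\mu_1$, and every non-key has score distribution $\mu_0$.*
2. *With $m=NR+(2R+4)T$, the expected length of the state is at most $m+(J+1)(2\log(m+2)+2)$.*
3. *The latest patch has expected length $O\big((R+1)(N/T+J^2)\big)$, with an absolute constant.*
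4. *Outside a fixed set of at most $T$ elements, each score changed at the latest toggle with probability at most $4/T$.*

*Proof.* We condition on the phase, except when using that layer $j$ is rebuilt with probability $1/T_j$.

**Scores.** We show by induction that $W_j(x)\sim\pi_j$ if $x$ is a key at $t_j$, and $W_j(x)\sim\mu_0$ otherwise. Only rule 2 needs checking. There $w$ has distribution $h_{j-1}\mu_0$. By (8), the entry is blank with probability $(1-\theta_j)h_j(w)/h_{j-1}(w)$.

The retained scores therefore contribute the measure $(1-\theta_j)\pi_j$. The entry is non-blank with total probability $\theta_j$, which contributes $\theta_j\pi_j$. The sum is $\pi_j$, and the case $j=J$ proves item 1.

**Space.** Let $\Delta_j$ be the expected divergence of layer $j$ from its reference measure. It is a sum over elements. Rule 1 contributes $0$. Under rule 2, the density of the entry relative to $\nu_j$ is
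$$h_j(W_j(x))\big/h_{j-1}(W_{j-1}(x)),$$
whether or not the entry is blank. Its expected logarithm is $R_j-R_{j-1}$, which is therefore nonnegative. Rule 3 contributes at most $R_j+\log(1/\theta_j)\le R+2j$.

By (9), each build sees at most $N+T$ keys, and at most $T_j$ elements fall under rule 3. So
$$\Delta_0\le(N+T)R_0,\qquad \Delta_j\le(N+T)(R_j-R_{j-1})+T_j(R+2j). \tag{10}$$
The first terms telescope, and $\sum_{j\ge1}2^{-j}(R+2j)=R+4$. Thus $\sum_j\Delta_j\le m$, and Lemma 3.4 gives item 2.

**Patch.** Let $H_2$ be the binary entropy. For $\pi=(1-s)\mu_1+s\mu_0$, the quantity $(1-s)R-\mathrm{KL}(\pi\|\mu_0)$ is the mutual information between a sample from $\pi$ and its mixture component. It is thus at most $H_2(s)$. Consequently,
$$R_j-R_{j-1}\le R-R_{j-1}\le s_{j-1}R+H_2(s_{j-1})=O\big((R+j)4^{-j}\big).$$
The codeword of layer $j$ has expected length at most $3\Delta_j+4$, and it is sent with probability $2^j/T$. Since (10) holds for every phase, the expected patch length is
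$$O\Big(\frac{N+T}{T}\sum_{j=0}^J(R+j)2^{-j}+\sum_{j=1}^J(R+j)\Big),$$
which proves item 3.

**Churn.** Exclude the elements named in the last $T$ toggles. By (9), rule 3 applies to no other element, either in the old state or in the new one. For such an element $x$, each entry $V_j(x)$ is non-blank with probability $\theta_j$.

The score of $x$ can change only if some rebuilt layer is non-blank at $x$ before or after the toggle. This has probability at most $\sum_j2\theta_j/T_j\le4/T$. $\square$

### 3.3 Combining the results

*Proof of Theorem 3.1, part 1.* Since $u\ge n^2/r$, we have $\bar r\le7\Lambda r$. Let $k=\lceil ar\rceil$, where the constant $a$ is large enough that $\Gamma\le2^{R/4}$. For small enough $c$,
$$u\ge4n,\qquad k\le n/2,\qquad k\log\Lambda+2\bar r\le nR/4. \tag{11}$$

Initialize the tester on $C\cup D$, and replace the elements of $D$ by those of $F$ in order. Entropy is at most expected prefix-free length, so $M_0,M_k$ form a pair of snapshots with redundancy $r$. Given $(\omega,M_0,D,F)$, the $k$ patches determine $M_k$. Theorem 3.2(b) gives
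$$kb\ge H(M_k\mid M_0,D,F)\ge nR/2 .$$
Theorem 3.2(c) and a union bound over the edits give
$$k\kappa\ge\big(2^{3R/4}-2^{R/4}\big)/\Lambda^2 .$$
As $k=O(r)$, both claims follow after decreasing $c$. $\square$

*Proof of Theorem 3.1, part 2.* Hash $U$ independently and uniformly into $G=\lceil r^2/n\rceil$ buckets. Run the layered tester in each bucket, treating an edit as two toggles. Put $y=r/G$, so that
$$\min\{r,\ n/(2r)\}\le y\le n/r .$$
Let $T=2^J$ be the largest power of two not exceeding $y/(4R+8)$. Taking $c$ small forces $n$ and $y$ to be large, so $J\ge1$. Also,
$$\frac r{8R+16}\le GT\le\frac r{4R+8}.$$

Lemma 3.5 gives the score distributions. By the same lemma and concavity, the expected space is at most
$$nR+\frac r2+G(J+1)\Big(2\log\big(nR/G+(2R+4)T+2\big)+2\Big).$$
We check that the last term is at most $r/2$.

- If $G=1$, it is $O(\log r\log n)$. This is at most $r/2$ because $r\ge\log^2n$ and $n$ is large.
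- If $G>1$, then $n/G\le n^2/r^2\le4y^2$. The term is $O(G\log^2y)$, which is at most $Gy/2=r/2$ because $y$ is large.

The bucket of a toggled element holds at most $1+n/G$ keys in expectation, and $J\le\log(n/r)$. So the expected patch length is
$$O\Big((R+1)\big(n/(GT)+J^2\big)\Big)=O\big((R+1)^2n/r\big).$$
Any other element shares that bucket with probability $1/G$. The churn per toggle is therefore at most $4/(GT)+T/u$. This is $O((R+1)/r)$, since $T\le n/r$ and $u>n$. $\square$

## 4 Hallucination in LLMs

We adopt the idealization of [1]. The facts form a uniformly random set, and the state is the part of a model's memory that stores them. The results do not address structured knowledge.

Take the log-loss constraints of Section 2.1, and put
$$x^*=e^{-\varepsilon_K},\qquad q^*=\frac{\varepsilon_N}{-\ln(1-x^*)} .$$
By [1, Theorem 4.1], $R=\log(1/q^*)$. Fix a threshold $\theta\in(0,x^*)$, and define the hallucination sets
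$$\mathcal H=\{x\notin S:Z(x)\ge\theta\},\qquad \mathcal H'=\{x\notin S':Z'(x)\ge\theta\}.$$

**Theorem 4.1.** *Consider a sequence of pairs of snapshots under log-loss with $r+n^2/u=o(k)$. For every set $\mathcal B\subseteq U$ determined by $(\omega,M,C,D)$,*
$$\mathbb E|\mathcal H'\cap\mathcal B|=q^*\,\mathbb E|\mathcal B|+o(u).$$
*In particular, $\mathbb E|\mathcal H|$ and $\mathbb E|\mathcal H'|$ are $(q^*+o(1))u$, while $\mathbb E|\mathcal H\cap\mathcal H'|=((q^*)^2+o(1))u$.*

So a blacklist drawn up from a complete audit of the old model catches new hallucinations only at the chance rate, up to $o(u)$ elements.

*Proof.* We use the certificate that arises in [1, Section 4.1]:
$$\ell(z)=\frac{(z/x^*)^\lambda}{q^*},\qquad \lambda=\frac{x^*}{-(1-x^*)\ln(1-x^*)}>1 .$$
To verify it, let $\psi(z)=-\ln(1-z)/\varepsilon_N-\ell(z)$. Then $\psi(0)=\psi(x^*)=\psi'(x^*)=0$ and $\psi'(0)>0$. Also $\psi(z)\to\infty$ as $z\to1$.

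Critical points of $\psi$ solve $z^{\lambda-1}(1-z)=\text{const}$, so there are at most two. One lies in $(0,x^*)$ by Rolle's theorem, and the other is $x^*$. Hence $\psi\ge0$, with zeros only at $0$ and $x^*$. This gives $\mathbb E_{\mu_0}\ell\le1$ for feasible $\mu_0$. The inequality $\mathbb E_{\mu_1}\log\ell\ge R$ restates the key constraint.

By Theorem 3.2(a) and Cauchy–Schwarz,
$$\mathbb E|g(X)-1|\le2\sqrt{3\bar r/k}\to0. \tag{12}$$
The hypothesis also gives $p\to0$. Thus the non-key distribution $\mu_0'$ of the second snapshot satisfies $\mathbb E_{\mu_0'}\ell\to1$. Feasibility then implies $\mathbb E_{\mu_0'}\psi\to0$.

It follows that $\mu_0'$ has vanishing mass outside any neighborhood of $\{0,x^*\}$. Since $\ell$ is continuous, with $\ell(0)=0$ and $\ell(x^*)=1/q^*$,
$$\mathbb E\big|q^*f'(X)-\mathbb 1\{X\in\mathcal H'\}\big|\to0 .$$
The definition of $g$ and (12) now give
$$\mathbb P[X\in\mathcal H'\cap\mathcal B]=q^*\,\mathbb E\big[g(X)\mathbb 1\{X\in\mathcal B\}\big]+o(1)=q^*\,\mathbb P[X\in\mathcal B]+o(1).$$
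Taking $\mathcal B=U$ gives the size of $\mathcal H'$, and symmetry gives the size of $\mathcal H$. Then take $\mathcal B=\mathcal H$. $\square$

**Replaying old facts.** Suppose the editor keeps no memory of its own. It sees only $\omega$, the current state and the edit. It may also adaptively name subsets of $U$ and receive all current keys in them. Its *replay cost* is the maximum number of keys it receives during one edit.

**Corollary 4.2.** *For regular constraints, under the hypotheses of Theorem 3.1(1), the replay cost is $\Omega(n/r)$.*

*Proof.* Let the cost be $w$, and take $k$ as in the proof of Theorem 3.1(1). It suffices to show that $j=kw$ is $\Omega(n)$, so assume $j\le n-k$.

Choose a set $E$ of exactly $j$ positions of $C$ that includes all the retrieved ones. Let $C_E$ be the entries at these positions and $B$ the tuple of remaining entries. Every retrieval can be answered from $(D,F,C_E)$. Hence $(\omega,M,D,F,E,C_E)$ determines $M'$, and
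$$H(B\mid M,M')\ge H(C\mid M,D,F)-\log\tbinom nj-j\log u .$$
On the other hand, Lemma 3.3 and (5) give
$$H(B\mid M,M')\le(n-k-j)\log u-\sigma_C(ff')+2j\log\Lambda+n\log\Gamma .$$
Insert (7), the bound $\sigma_C(f')\ge nR-\bar r-k\log\Lambda$, and (11). The result is
$$2j\log\Lambda+\log\tbinom nj\ge nR/2,$$
which forces $j=\Omega(n)$. $\square$

## 5 Filters

### 5.1 Both kinds of error are redrawn

Take the filter constraints of Section 2.1. By [1, Theorem 5.1], the optimal pair is $\mu_1=\mathrm{Bern}(1-\varepsilon_K)$ and $\mu_0=\mathrm{Bern}(\varepsilon_N)$. A certificate is
$$\ell(z)=z\,\frac{1-\varepsilon_K}{\varepsilon_N}+(1-z)\,\frac{\varepsilon_K}{1-\varepsilon_N}.$$
Indeed, $\ell$ is affine and increasing with $\ell(\varepsilon_N)=1$, which gives the non-key inequality. The key inequality follows from the concavity of $\log\ell$, and is immediate when $\varepsilon_K=0$.

**Theorem 5.1.** *Consider a sequence of pairs of filter snapshots with answers in $\{0,1\}$, where $r+n^2/u=o(k)$ and $k=o(n)$. The distribution of $(Z(x),Z'(x))$ tends to $\mu_0\otimes\mu_0$ for uniform $x\in U$, and to $\mu_1\otimes\mu_1$ for uniform $x\in C$.*

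In particular, an unedited key that the old filter accepted is rejected by the new one with probability $\varepsilon_K+o(1)$.

*Proof.* Inequality (12) holds here too, and $p\to0$. As $\ell$ is affine and strictly increasing, $\mathbb P[Z'(X)=1\mid\omega,M,C,D,X]$ tends to $\varepsilon_N$ in $L^1$. By symmetry, $\mathbb P[Z(X)=1]\to\varepsilon_N$. This proves the first claim.

Fix $z,z'\in\{0,1\}$, and let $\chi(x)$ indicate that $(Z(x),Z'(x))=(z,z')$. Let $\rho$ be its mean at a uniform common key, and put $\rho^*=\mu_1(z)\mu_1(z')$. By (1),
$$H(C\mid M,M')\ge(n-k)\log u-\sigma_C(ff')-2k\log\Lambda-2\bar r .$$
For fixed real $t$, apply Lemma 3.3 with $\varphi=ff'2^{t\chi}$. The first claim gives $\mathbb E\varphi(X)\to1+(2^t-1)\rho^*$. Hence
$$t\rho\le\log\big(1+(2^t-1)\rho^*\big)+o(1).$$
The logarithm vanishes at $t=0$ and has derivative $\rho^*$ there. Letting $t\to0$ from both sides shows that $\rho\to\rho^*$. $\square$

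### 5.2 One-sided filters at every error rate

The constants in Theorem 3.1 depend on the error rates. For one-sided filters, the optimal patch size depends on the false positive rate by at most a factor $O(\log(n/r))$.

**Theorem 5.2.** *Let $\varepsilon_K=0$ and $\varepsilon_N=\varepsilon=2^{-v}$ for an integer $v\ge1$. Suppose $\log^2n\le r\le cn$ and $u\ge n^2/(\varepsilon r)$. The optimal patch size at redundancy $r$ is $\Omega(n/r)$ and $O((n/r)\log(n/r))$. Here $c$ and the implied constants are absolute.*

*Proof.* **Lower bound.** We have $\Lambda=2^R=1/\varepsilon$ and $\bar r\le7r$. With $k=\lceil300\bar r\rceil$ and $c$ small, Theorem 3.2(b) gives
$$kb\ge2(n-k)\log\frac1{\sqrt\varepsilon+0.1}-2\bar r\ge0.6(n-k)-2\bar r\ge n/2 .$$

**Initialization and query.** We make the linear-algebraic filters of [5, 18] editable. Hash $U$ into $G$ buckets. Give each element $x$ an independent uniform row $a(x)\in\mathbb F_2^{\mathbb N}$ and fingerprint $e(x)\in\mathbb F_2^v$.

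The rows of the $N$ keys in a bucket are almost surely linearly independent. Let $P$ be the set of their $N$ pivot columns, chosen greedily from the left. Store $N$, $P$, and the unique matrix $Y$ with nonzero rows only in $P$ such that $a(x)Y=e(x)$ for all keys in the bucket.

Accept $x$ if this equation holds. The state is independent of the fingerprints of non-keys, so each non-key is accepted with probability exactly $\varepsilon$.

**Space.** The expected number of columns skipped by the greedy choice is at most $\sum_{i\ge1}(2^i-1)^{-1}<2$. List the current rank at each skip. This encodes $N$ and $P$ in $O(\log(N+2))$ expected bits.

The total expected space is thus $nv+O(G\log(n/G+2))$. This is at most $nv+r$ for $G=\lfloor c'r/\log(n/r)\rfloor$, where $c'$ is a small absolute constant. Our assumptions ensure $G\ge1$.

**Patch.** The pivots are the leading positions of the nonzero vectors in the row space. Inserting $x$ therefore adds exactly one column to $P$. Let $z$ be the column vector supported on the enlarged pivot set that is annihilated by the other keys' rows and has $a(x)z=1$. The new matrix is
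$$Y^+=Y+z\,\big(e(x)-a(x)Y\big).$$

The vector $z$ equals $1$ at the added pivot, since the old rows restricted to $P$ form an invertible matrix. For a deletion, the receiver can therefore recover $Y$ from $Y^+$ by subtracting $z$ times the row of $Y^+$ at that pivot.

In both cases the editor sends only $z$ and the new pivot set. This takes $O(1+n/G)$ expected bits. $\square$

We do not know whether the logarithmic factor is needed as $\varepsilon\to0$. For fixed $\varepsilon$, Theorem 3.1 removes it.

## A Missing Proofs from Sections 2 and 3

### A.1 Proof of Lemma 2.3

Suppose $\varepsilon_K>0$. The function $e\mapsto R(e,\varepsilon_N)$ is convex, nonincreasing and finite near $\varepsilon_K$. So there is $\lambda\ge0$ with
$$R(e,\varepsilon_N)\ge R-\lambda(e-\varepsilon_K)\qquad\text{for all }e\ge0 .$$
Let $w(z)=2^{-\lambda d^K(z)}$ where $d^K(z)<\infty$, and $w(z)=0$ elsewhere.

Fix a feasible $\mu_0$. For $m\ge1$, put $w_m=w\,\mathbb 1\{d^K\le m\}$ and $a_m=\mathbb E_{\mu_0}w_m$. If $a_m>0$, the distribution $\mu=w_m\mu_0/a_m$ has finite key error $e=\mathbb E_\mu d^K$, and
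$$-\lambda e-\log a_m=\mathrm{KL}(\mu\|\mu_0)\ge R-\lambda(e-\varepsilon_K).$$
Thus $a_m\le2^{-R-\lambda\varepsilon_K}$. By monotone convergence, the same bound holds for $\mathbb E_{\mu_0}w$.

Take $\Lambda=2^{R+\lambda\varepsilon_K}$ and $\ell=\Lambda w$. Then $\mathbb E_{\mu_0}\ell\le1$. Every feasible $\mu_1$ satisfies
$$\mathbb E_{\mu_1}\log\ell=R+\lambda\big(\varepsilon_K-\mathbb E_{\mu_1}d^K\big)\ge R .$$

If $\varepsilon_K=0$, use $w=\mathbb 1\{d^K=0\}$ and $\lambda=0$. The same calculation applies, now with $e=0$. $\square$

### A.2 Proof of Lemma 3.4

This argument follows [11, 12]. The seed consists of independent samples $Y_1,Y_2,\ldots\sim Q$ and the arrival times $t_1<t_2<\cdots$ of an independent unit-rate Poisson process. Let $\varphi=dP/dQ$. The encoder sends the index $i^*$ that minimizes $t_i/\varphi(Y_i)$, and the decoder returns $Y_{i^*}$.

The points $(Y_i,t_i/\varphi(Y_i))$ with $\varphi(Y_i)>0$ form a Poisson process with intensity $P\otimes\mathrm{Leb}$. Hence $Y_{i^*}\sim P$, and the minimum value $\Theta$ is an independent exponential variable with mean $1$.

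Given $(Y_{i^*},\Theta)$, the other points $(Y_i,t_i)$ form a Poisson process with intensity at most $Q\otimes\mathrm{Leb}$. In expectation, at most $t_{i^*}=\Theta\varphi(Y_{i^*})$ of them arrive earlier. Thus $\mathbb E[i^*\mid Y_{i^*}]\le1+\varphi(Y_{i^*})$. Two applications of Jensen's inequality give
$$\mathbb E\log i^*\le\mathbb E_P\log(1+\varphi)=\Delta+\mathbb E_P\log(1+1/\varphi)\le\Delta+1 .$$
The Elias delta code writes an integer $i$ in at most $\log i+2\log(1+\log i)+1$ bits. Concavity gives the stated bound. $\square$
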